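# The Cost–Congestion Trade-off in Online Set Cover with Set Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online set cover with set requests, each request is a set of resources that must be covered on arrival by facilities with opening costs and capacities. Earlier work bounded cost and congestion separately. We show that the two objectives conflict, and determine the trade-off for algorithms of unrestricted running time. With $m$ facilities and $n$ resources, where $m\le n\le m^{O(1)}$, the best congestion attainable at cost ratio $\alpha$ is $\Theta(\log m\log n/\log\alpha)$ for every $\log^5 n\le\alpha\le n$. In particular, congestion $O(\log m)$ requires a polynomial cost ratio. The lower bound is unconditional and holds for randomized algorithms. The upper bound is deterministic and independent of the number of requests. For the same $m$ and $n$ and unit costs, we also show that the best deterministic cost ratio with polylogarithmic congestion is $\log^2 m\log n$, up to factors polynomial in $\log\log n$.

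**Keywords and phrases:** Online Algorithms, Set Cover, Bicriteria Competitive Analysis

## 1 Introduction

Many online allocation problems combine two decisions: which facilities to buy, and how to spread work over them. Online set cover [1] isolates the first, and online load balancing [2, 3] the second. When each request needs a single facility, the two can be combined with little loss. For $m$ facilities and $k$ requests, Azar and Panigrahi [4] obtain the optimal congestion $O(\log m)$ together with cost ratio $O(\log m\log(mk))$. We ask whether this remains possible when serving one request is itself a covering problem.

The model is the Cover-SetReq problem of Bhawalkar, Gollapudi and Panigrahi [8]. We are given a universe $U$ of $n$ *resources*, $m$ *facilities*, and a budget $\mathbf C>0$. Facility $j$ provides $S_j\subseteq U$ and has cost $c_j\ge0$ and integer capacity $t_j\ge1$. Nonempty requests $R_1,\dots,R_k\subseteq U$ arrive online. On seeing $R_i$, the algorithm may open facilities, and must then choose open facilities that together provide all of $R_i$. Each chosen facility incurs one *use*. The *congestion* of a facility is its number of uses divided by its capacity. For example, a facility may be a subscription that bundles several services under one usage limit.

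A request sequence is *feasible* if it can be served offline with cost at most $\mathbf C$ and congestion at most 1. An algorithm is *$(\alpha,\beta)$-competitive* if, on every feasible sequence, its cost is at most $\alpha\mathbf C$ and its maximum congestion is at most $\beta$. For randomized algorithms, both bounds are in expectation against an oblivious adversary. Running time is unrestricted unless stated otherwise. We take $m,n\ge3$, and $\log$ has base 2.

The randomized polynomial-time algorithm of [8] has
$$\alpha=O(\log(mn)\log(kmn)),\qquad \beta=O(\log n\,(\log m+\log\log n)\log(kmn)).$$
Buchbinder *et al.* [9] obtain $O(\log^2m\log(kmn))$ for both objectives. The known lower bounds come from single-resource requests and treat the objectives separately. They are $\Omega(\log m)$ for congestion [3] and roughly $\log m\log n$ for cost (see [1, 15, 17] for the various models). Two of our results together determine how the objectives interact.

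▶ **Theorem 1.** *For every $\lambda\ge2$, there is a deterministic online algorithm for Cover-SetReq, of unrestricted running time, with*
$$\alpha=O(\lambda h\log^2m\log n),\qquad \beta=O\Big(\log m\Big(1+\frac{\log n}{\log\lambda}\Big)\Big).$$
*Here $h\le1+\log m$ is the number of cost classes defined in Section 2, and $h=1$ if all costs are equal.*

Neither bound involves $k$. For algorithms of unrestricted running time, this answers the question in [8] of whether a dependence on $k$ is necessary.

▶ **Theorem 2.** *There is a constant $\varepsilon>0$ for which the following holds. Let $m\le n$ be sufficiently large and $\alpha\ge\log n$. Suppose that $n\le m^{O(1)}$ or $\alpha\le m^{\varepsilon/\log\log n}$. Then every randomized $(\alpha,\beta)$-competitive algorithm has*
$$\beta=\Omega\Big(\log m\Big(1+\frac{\log n}{\log\alpha}\Big)\Big),$$
*even on sequences with $k\le m$.*

Taking $\lambda=\Theta(\alpha/\log^4n)$ in Theorem 1 gives our main result.

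▶ **Corollary 3.** *Under the hypotheses of Theorem 2, if $\alpha\ge\log^5n$, then the best congestion at cost ratio $\alpha$ is $\Theta(\log m\,(1+\log n/\log\alpha))$, for both deterministic and randomized algorithms.*

Thus, when $m\le n\le m^{O(1)}$, the best congestion at polylogarithmic cost is $\Theta(\log m\log n/\log\log n)$. Congestion $O(\log m)$ is attainable, but only at cost ratio $n^{\Omega(1)}$. So most of the $\log n$ loss of offline set cover persists for an online algorithm that can solve every offline instance exactly.

Our third result shows that the factor $\log^2m$ in Theorem 1 is essentially needed.

▶ **Theorem 4.** *Let $m\le n\le2^{(\log m)^{O(1)}}$, with $m$ sufficiently large. Every deterministic $(\alpha,\beta)$-competitive algorithm with $\beta\le(\log n)^{O(1)}$ has*
$$\alpha=\Omega\big(\log^2m\log n/(\log\log n)^3\big),$$
*even with unit costs, equal capacities and $k\le m$.*

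For $n\le m^{O(1)}$, the algorithm of [8] has cost ratio $O(\log^2n)$ on these instances. Randomization therefore saves almost a logarithmic factor, although the set system is known in advance.

Appendix A treats soft capacities, where copies of a facility can be bought. There we remove the factor $h$ and determine the deterministic ratio for arbitrary costs, up to $\log\log n$ factors, in the range of Theorem 4. Appendix B shows that Corollary 3 needs unrestricted time: for $m=n$, polynomial-time algorithms have congestion $\Omega(\log m\log n)$ at any cost, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Our Techniques.** We relax each request to the convex hull of its integral covers. We solve this relaxation online using entropic regularization [10] and exponential prices [2]. A resource whose fractional coverage by closed facilities is below $1/\lambda$ is covered by the open part of a random integral cover with probability at least $1-1/\lambda$. About $\log n/\log\lambda$ covers therefore suffice for all such resources.

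The other resources are served by a random sample of facilities. To be derandomized, the sample must work for all $2^n$ requests, even while the adversary exhausts its members. We show that every failure of the sample has a short certificate, using a multi-scale version of Littlestone's mistake bound [18]. We then resample the facilities in the certificate, in the spirit of Moser and Tardos [20].

For Theorem 2, we use the idea of Hoppenworth, Long, Mahabadi and Tarnawski [14] of revealing a hidden polynomial over rounds and applying list recovery. They used it to prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online directed Steiner network. We combine it with PCPs of proximity and a variant of the Lund–Yannakakis gadget [19]. In each round, the algorithm must either buy much of a new polynomial or use large covers. A load-balancing tournament, as in [3], multiplies this loss by $\log m$. Theorem 4 combines the Kővári–Sós–Turán argument [16] with the binary-tree construction familiar from online set cover [1, 15].

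**Roadmap.** Section 2 describes the algorithm, and Sections 3 and 4 analyze it. Sections 5 and 6 prove Theorems 2 and 4.

## 2 Description of the Algorithm

We describe a randomized algorithm that succeeds with probability at least $1/2$ against any deterministic adaptive adversary. Section 4 makes it deterministic. Ties are broken by fixed rules.

For a vector $z$, write $z(J)=\sum_{j\in J}z_j$. A *fractional cover* of $R$ is a vector $z\ge0$ with $\sum_{j:u\in S_j}z_j\ge1$ for every $u\in R$.

**The Offline Pre-processing Phase.** Discard the facilities with $c_j>\mathbf C$. Replace each remaining cost by the least number $\mathbf C2^{-g}$, with $g\ge0$ an integer, that is at least $\max(c_j,\mathbf C/m)$. Costs only increase, and the offline solution now costs at most $4\mathbf C$. Facilities of equal cost form a *class*. Let $h\le1+\log m$ be the number of classes, and set
$$\delta=\frac1{\lambda h},\qquad \rho=\Big\lceil\frac{\log 4n}{\log\lambda}\Big\rceil,\qquad \eta=\frac1{8\rho},\qquad L=448\ln n\,\ln(64m^3).$$

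**Two Kinds of Use.** Each request is served by the union of one *primary* cover and several *reserve* covers. Let $a_j$ be the number of primary uses of $j$ so far, divided by $t_j$. The primary and reserve *prices* of $j$ are
$$p_j=\frac{c_je^{\eta a_j}}{t_j},\qquad q_j=\frac1{t_j}.$$
An open facility is *live* until it has had $t_j$ reserve uses, and *exhausted* afterwards.

**Online Updates to the Fractional Solution.** Initially $x_j=1/m$. On request $R$, let $P(R)$ be the convex hull of the indicator vectors of all covers of $R$, by open or closed facilities. Choose
$$y\in\arg\min_{y\in P(R)}\Big\{p\cdot y+\sum_jc_j\int_{x_j}^{\max(x_j,y_j)}\ln\frac s{x_j}\,ds\Big\},\tag{1}$$
and replace each $x_j$ by $\max(x_j,y_j)$.

**Definition of the Ranges.** A word $\sigma$ over the alphabet $[m]\times\{+,-\}$ defines weights $\nu_\sigma$ on $U$. All weights start at $1/n$. The letter $(j,+)$ doubles the weights in $S_j$, and $(j,-)$ halves them. A word $\sigma$, a facility $j^*$ and an integer $0\le s\le\log4m$ describe the *range*
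$$J=\{j:\ q_j\le q_{j^*},\ \nu_\sigma(S_j)\ge2^{-s}/4\}.$$
Its *rank* is $|\sigma|+1$. We regard the description as part of the range. There are at most $(4m^2)^r$ ranges of rank $r$, and they do not depend on the requests.

**Opening Facilities.** Each facility has an infinite list of *clocks*, of which the first is initially *current*. A clock has an *exposure*, initially zero, and an independent exponential threshold of mean 1. We use two operations.

- A *top-up* considers each closed facility $j$ in turn and raises the exposure of its current clock to $w_j=Lx_j/\delta$. If the exposure meets the threshold on the way, it stops there, the clock *rings*, and $j$ is opened.
- *Renewing* a set of facilities *retires* the current clock of each member, open or closed, and makes its next clock current. A top-up follows.

For a class $F$, let $z^F$ equal $y/\delta$ on the currently closed facilities of $F$, and zero elsewhere. Let
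$$R^F=\Big\{u\in R:\sum_{j:u\in S_j}z^F_j\ge1\Big\}.$$
The class is *ready* if $R^F$ has a fractional cover $z'$, supported on live facilities of $F$, with $q\cdot z'\le32\,q\cdot z^F$.

---

**Algorithm 1** Serving a Request $R$

1. Compute $y$ by (1), update $x$, and perform a top-up.
2. While some class $F$ is not ready, find a range $J$ that contains no live facility of $F$ and has rank at most $112\ln n\cdot z^F(J)$. Renew $J\cap F$, and recompute $z^F$ and $R^F$. Give up if any class has had $m$ renewals since the first request.
3. For each class $F$, the reserve cover is a cover of $R^F$ by live facilities of $F$ with least $q$-price.
4. The primary cover is a cover of $R\setminus\bigcup_FR^F$ by open facilities with least $p$-price.

---

Lemma 8 shows that the range in Step 2 exists, and Lemma 6 does the same for the cover in Step 4.

## 3 Analysis of the Fractional Algorithm

The bounds in this section hold for every outcome of the clocks. We begin with a single update.

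▶ **Lemma 5.** *Suppose that (1) changes $x$ to $x'$. For every cover $T$ of $R$,*
$$p\cdot y+c\cdot(x'-x)\le p(T)+\sum_{j\in T}c_j\ln(x'_j/x_j).$$

**Proof.** The objective in (1) is continuously differentiable. Its $j$th partial derivative at $y$ is $p_j+c_jg_j$, where $g_j=\ln(x'_j/x_j)$. Optimality in the direction of $T$ gives
$$\sum_j(p_j+c_jg_j)y_j\le\sum_{j\in T}(p_j+c_jg_j).$$
If $x'_j>x_j$, then $y_j=x'_j$, so $y_jg_j\ge x'_j-x_j$. Otherwise both sides of the last inequality are zero. ◀

The next lemma is the source of the trade-off.

▶ **Lemma 6.** *The primary cover exists and has price at most $2\rho\,p\cdot y$.*

**Proof.** The vector $y$ is the mean of a distribution over covers of $R$. Draw $\rho$ independent covers and keep their open members.

Let $u\in R\setminus\bigcup_FR^F$. The closed facilities providing $u$ have total $y$-value below $h\delta=1/\lambda$. A cover with no open facility providing $u$ must contain a closed one. Hence $u$ is left uncovered with probability at most $\lambda^{-\rho}\le1/(4n)$.

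By Markov's inequality, the price exceeds $2\rho\,p\cdot y$ with probability at most $1/2$. Some outcome avoids all these events. ◀

Let $Y$ be the sum of $p\cdot y$ over the requests served, using the prices at each arrival.

▶ **Lemma 7.** *After a feasible sequence has been served, $Y+c\cdot x=O(\mathbf C\log m)$, and every facility has congestion $O(\rho\log m)$.*

**Proof.** Let $\Psi=\sum_jc_j(e^{\eta a_j}-1)$. A primary use of $j$ raises $\Psi$ by at most $2\eta p_j$. By Lemma 6, $\Psi\le4\eta\rho Y=Y/2$.

The offline solution uses each of its facilities at most $t_j$ times, and prices never decrease. Its covers therefore have total price at most $\Psi+4\mathbf C$. Sum Lemma 5 over these covers. Each $x_j$ stays in $[1/m,1]$, and initially $c\cdot x\le\mathbf C$, so
$$Y+c\cdot x\le\mathbf C+(\Psi+4\mathbf C)+4\mathbf C\ln m.$$
It follows that $Y/2+c\cdot x\le(5+4\ln m)\mathbf C$. The same bound holds for $\Psi$. Since $c_j\ge\mathbf C/m$, we get $a_j=O(\rho\log m)$. Reserve uses add at most 1 to the congestion. ◀

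## 4 Analysis of Online Rounding

It remains to justify Step 2 and to bound the opening cost.

**Short Certificates.** Step 2 applies the following lemma to $z^F$ and $R^F$, with $A$ the set of live facilities of $F$. The lemma holds for any positive prices $q$.

▶ **Lemma 8.** *Let $z$ be a fractional cover of $R\ne\emptyset$. Suppose that no fractional cover of $R$ supported on $A$ has $q$-price at most $32\,q\cdot z$. Then some range $J$ disjoint from $A$ has rank at most $112\ln n\cdot z(J)$.*

**Proof.** We may truncate each $z_j$ at 1. Put $V=q\cdot z$. By LP duality, there is a probability distribution $\pi$ on $R$ with
$$\pi(S_j)\le\frac{q_j}{32V}\qquad\text{for all }j\in A.\tag{2}$$
Since $z$ covers $R$, we have $\sum_jz_j\pi(S_j)\ge1$. Call $j$ *useful* if $\pi(S_j)\ge\max\{q_j/(2V),1/(4m)\}$. The other facilities contribute at most $3/4$ to this sum. Let $G_s$ consist of the useful facilities with $2^{-s-1}<\pi(S_j)\le2^{-s}$. Then
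$$\sum_{0\le s\le\log4m}2^{-s}z(G_s)\ge\frac14.\tag{3}$$

We build one word in phases $s=0,1,\dots,\lfloor\log4m\rfloor$. Let $\nu$ be its current weights, and put $\theta=2^{-s}$. In phase $s$, apply the following rules for as long as possible.

- If $\pi(S_j)>\theta/2$ and $\nu(S_j)<\theta/4$, append $(j,+)$.
- If $\pi(S_j)\le\theta/16$ and $\nu(S_j)\ge\theta/4$, append $(j,-)$.

The divergence $\sum_{u\in U}\big(\pi_u\ln(\pi_u/\nu_u)-\pi_u+\nu_u\big)$ is nonnegative and initially at most $\ln n$. The first rule changes it by $\nu(S_j)-\pi(S_j)\ln2$, and the second by $\pi(S_j)\ln2-\nu(S_j)/2$. Both changes are at most $-\theta/13$. So if phase $s$ appends $\ell_s$ letters, then $\sum_s2^{-s}\ell_s\le13\ln n$.

Put $r_s=1+\ell_0+\dots+\ell_s$. Then
$$\sum_s2^{-s}r_s\le2+26\ln n\le28\ln n.$$
By (3), some $s$ has $r_s\le112\ln n\cdot z(G_s)$. In particular, $G_s$ is nonempty. Let $j^*$ be its member of largest price. Let $J$ be the range described by $j^*$, $s$ and the word at the end of phase $s$. Its rank is $r_s$.

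The first rule does not apply at that point, so $G_s\subseteq J$. Also, $q_{j^*}\le2V\theta$ because $j^*$ is useful. By (2), every $j\in A$ with $q_j\le q_{j^*}$ has $\pi(S_j)\le\theta/16$. The second rule does not apply either, so $j\notin J$. ◀

**Paying for Renewals.** We charge renewals to exhausted facilities. Let $e_F$ be the current number of exhausted facilities in class $F$. As in work on adversarially robust sampling [6], we combine martingales with a union bound. Here the union is over entire renewal histories.

▶ **Lemma 9.** *Fix a deterministic adaptive adversary. With probability at least $1/2$, the algorithm never gives up, and every class $F$ always has at most $5e_F+\frac32w(F)+\log4m$ open facilities.*

**Proof.** For a fixed set $X$ of clocks, let $N(X)$ be its number of rings and $E(X)$ its total exposure. Consider a step that attempts to raise one clock by $s$. Given the past, $s$ is determined, and the remaining distance $\xi$ to the threshold is exponential with mean 1. Direct integration gives
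$$\mathbb E\big[2^{-\mathbf 1[\xi\le s]}e^{\min(\xi,s)/2}\big]=\mathbb E\big[2^{\mathbf 1[\xi\le s]}e^{-\min(\xi,s)}\big]=1.$$
Hence $2^{-N(X)}e^{E(X)/2}$ and $2^{N(X)}e^{-E(X)}$ are nonnegative martingales starting at 1. By Ville's inequality, each ever reaches a value $B$ with probability at most $1/B$.

Fix a class $F$. A nonempty sequence of ranges determines the set $X$ of clocks that would be retired by renewing their intersections with $F$ in order. At most $(8m^2)^r$ sequences have total rank $r$. So, except with probability $\sum_{r\ge1}(8m)^{-r}\le1/(7m)$, every such sequence satisfies, at all times,
$$E(X)/2\le N(X)\ln2+r\ln(64m^3).\tag{4}$$
Let $X_F$ be the set of all clocks of $F$. Except with probability $1/(4m)$, we also have, at all times,
$$N(X_F)\ln2\le E(X_F)+\ln4m.\tag{5}$$
There are at most $m$ classes, so (4) and (5) hold for all of them with probability at least $1/2$. Assume that they do.

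Apply (4) to the renewals actually made in $F$ so far. When $J\cap F$ is renewed, each closed member has current exposure $w_j\ge Lz^F_j$. By the choice of $L$, the exposure retired is at least $4\ln(64m^3)$ times the rank of $J$. Thus $E(X)\ge4r\ln(64m^3)$, and (4) gives $E(X)\le3N(X)$.

A retired clock that rang belongs to a facility that was open at its retirement. The renewed set contained no live facility, so that facility was exhausted. Each facility rings at most once. Therefore $N(X)\le e_F$ and $E(X)\le3e_F\le3m$. In particular $r<m$, so the algorithm does not give up.

The current clocks have total exposure at most $w(F)$. Hence $E(X_F)\le3e_F+w(F)$, and (5) gives the stated bound. ◀

▶ **Corollary 10.** *On the event of Lemma 9, the cost on a feasible sequence is $O(\lambda h\log^2m\log n)\,\mathbf C$.*

**Proof.** The integrality gap of set cover is at most $1+\ln n$ [11]. So each reserve cover has price at most $32(1+\ln n)\,q\cdot z^F$. Exhausting a facility takes total reserve price 1. Write $c_F$ for the cost of one facility of $F$. Since $c_jq_j\le p_j$,
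$$\sum_Fc_Fe_F\le32(1+\ln n)\,Y/\delta.$$
Moreover, $\sum_Fc_Fw(F)=(L/\delta)\,c\cdot x$ and $\sum_Fc_F\le2\mathbf C$. Now apply Lemmas 7 and 9. ◀

**Proof of Theorem 1.** We use the determinacy argument of Ben-David *et al.* [5]. Consider the game in which the adversary issues requests, keeping the sequence feasible, and the algorithm serves them. The algorithm wins if it stays within the congestion bound of Lemma 7 and the cost bound of Corollary 10.

There are finitely many moves at each turn and at most $\sum_jt_j$ requests. So one player has a deterministic winning strategy. By Lemma 9, every deterministic strategy of the adversary loses with positive probability. The algorithm therefore has a winning strategy, which can be found by searching the game tree. ◀

## 5 A Lower Bound on Congestion

Notation is local to this section and to the next. Fix integers $\alpha\ge\rho\ge2$ and a power of two $M\ge2$. We construct an instance on which cost ratio $\alpha$ forces congestion $\Omega(\rho\log M)$.

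A *projection game* has a distribution over the edges of a bipartite graph, and a set of labels for each vertex. Each edge $e=(v,w)$ has a partial map $\pi_e$ from the labels of its left end $v$ to those of its right end $w$. Labels $a,a'$ *satisfy* $e$ if $\pi_e(a)=a'$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. We use two known results.

▶ **Fact 11** (PCPs of proximity [7, 12]). *There is a constant $\gamma>0$ such that every Boolean circuit has a 3CNF formula of polynomial size, over its inputs and additional variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $1/8$ from all accepted inputs, every extension violates at least a $\gamma$ fraction of the clauses.*

▶ **Fact 12** (Parallel repetition [13, Corollary 1.2]). *If a projection game has value at most $1-\epsilon$, its $u$-fold parallel repetition has value at most $(1-\epsilon^2/16)^u$.*

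**The Paid Facilities.** Put $K=4\alpha$ and $\Delta=8K$. Let $Q$ be the least power of two with $Q\ge32K\Delta$. There is a *paid facility* for each point of $\mathbb F_Q^2$. It has cost 1 and capacity equal to the number of requests. The budget is $\mathbf C=Q$.

A *polynomial* will mean one of degree less than $\Delta$ over $\mathbb F_Q$, identified with the $Q$ points of its graph. It is *$(r,b)$-valid* if its coefficient of degree $r$ is $b$. A set $W\subseteq\mathbb F_Q^2$ is *$(r,b)$-poor* if it contains fewer than $Q/2$ points of every $(r,b)$-valid polynomial.

In the games below, each left label *needs* a set of paid facilities. A label is *$W$-licensed* if all its needs lie in $W$. The *$W$-value* of a game is its value when unlicensed labels satisfy no edge.

▶ **Lemma 13.** *For each $0\le r<\Delta$ and $b\in\mathbb F_Q$, there is a game $G_{r,b}$ with $\alpha^{O(\log\rho)}$ vertices, edges and labels, and with $\rho^{O(1)}$ labels at each right vertex, such that:*

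1. *for every $(r,b)$-valid polynomial $f$, the $f$-value is 1;*
2. *for every $(r,b)$-poor set $W$, the $W$-value is at most $1/(2\rho^2)$.*

**Proof.** Let $\mathrm{Enc}:\mathbb F_Q\to\{0,1\}^Q$ be the Hadamard code, which has relative distance $1/2$. A circuit of size $Q^{O(1)}$ accepts exactly the strings $(\mathrm{Enc}(f(i)))_{i\in\mathbb F_Q}$ with $f$ valid. Apply Fact 11 to it.

The right vertices of a base game are the Boolean variables, with labels $\{0,1\}$. There are two kinds of left vertex, and a random edge is of each kind with probability $1/2$.

- A clause is labeled by one of its satisfying assignments, which needs nothing. The edge checks a random clause against a random one of its variables.
- An element $i\in\mathbb F_Q$ is labeled by some $a\in\mathbb F_Q$, which needs $(i,a)$. For a random $i$, the edge checks a random bit of $\mathrm{Enc}(a)$ against the corresponding input variable.

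Property 1 holds by construction. Now let $W$ be poor. Extend the licensed labels of the vertices $i$ to a word $s\in\mathbb F_Q^Q$, filling in the other positions arbitrarily. If more than a $1/8$ fraction of these vertices have unlicensed labels, at least $1/16$ of the edges fail. Otherwise, consider the assignment to the input variables.

If it has distance at least $1/8$ from all accepted inputs, at least $\gamma/6$ of the edges fail. If not, it is within $1/8$ of the encoding of a valid $f$. Since $W$ is poor, more than half of the vertices $i$ either have an unlicensed label or have $s_i\ne f(i)$. Against the encoding of $f$, each of these vertices would fail at least half of its checks. So at least $1/4-1/8$ of the edges of the second kind fail against the actual assignment.

The $W$-value is thus at most $1-\min(1/16,\gamma/6)$. Repeat the game $O(\log\rho)$ times, letting a tuple of labels need the union of their needs. Restriction to licensed labels commutes with repetition, so Fact 12 gives Property 2. ◀

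**From Games to Covers.** A *test* of $G_{r,b}$ is a triple $(e,Z,B)$. Here $e=(v,w)$ is an edge, $Z$ is a set of at most $\rho$ paid facilities, and $B$ is a set of at most $\rho$ labels of $w$. The test is *passed* by each of the following:

- a paid facility in $Z$;
- a label $a$ of $v$ that needs nothing in $Z$ and has $\pi_e(a)\in B$;
- a label of $w$ outside $B$.

There are $\alpha^{O(\rho)}$ tests, since $\rho\le\alpha$. Let $\mu$ be the distribution of a uniformly chosen endpoint of a random edge.

▶ **Lemma 14.** *An $(r,b)$-valid polynomial, together with a suitable single label at each vertex, passes all tests. If an $(r,b)$-poor set $W$, together with label sets $\Lambda(v)$, passes all tests, then $\sum_v\mu(v)|\Lambda(v)|\ge\rho/4$.*

**Proof.** For the first claim, take the labeling from Lemma 13, with labels $a,a'$ on $e$. If $a$ needs a facility in $Z$, that facility lies on the polynomial and passes the test. Otherwise $a$ passes if $a'\in B$, and $a'$ passes if not.

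For the second claim, call $e=(v,w)$ *short* if $|\Lambda(v)|,|\Lambda(w)|\le\rho$. For such an edge, put $B=\Lambda(w)$. Form $Z$ by taking one need outside $W$ from each unlicensed label in $\Lambda(v)$. Among the given facilities and labels, this test can be passed only by a licensed $a\in\Lambda(v)$ with $\pi_e(a)\in\Lambda(w)$.

Choosing a uniformly random label from each nonempty $\Lambda(v)$ therefore satisfies each short edge, with a licensed label, with probability at least $1/\rho^2$. By Lemma 13, short edges have probability at most $1/2$. The claim follows. ◀

**The Free Facilities.** Let $D=\alpha^{O(\log\rho)}$ bound the number of labels at every vertex. For each vertex $v$, fix a surjection from $\mathbb Z_D$ onto its labels.

For each $(r,b)$, create $M$ *machines*. A machine $g$ consists of facilities $(g,v,s)$ of cost 0 and capacity 1, one for each vertex $v$ of $G_{r,b}$ and each $s\in\mathbb Z_D$. Under a *shift* $d\in\mathbb Z_D$, this facility represents the label of $v$ indexed by $s+d$. The *load* of $g$ is the average congestion of $(g,v,s)$, for $v\sim\mu$ and uniform $s$.

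For each pair $g,g'$ of these machines and each shift $d$, create a request with one new resource for every ordered pair of tests $(\tau,\tau')$. The resource is provided by the paid facilities that pass either test, by the facilities of $g$ whose labels pass $\tau$, and by those of $g'$ whose labels pass $\tau'$. A set of facilities covers the request exactly when its paid members, together with its members in one of the two machines, pass all tests.

For an absolute constant $\kappa\ge1$, the instance has
$$\text{at most }M\alpha^{\kappa\log\rho}\text{ facilities and at most }M^2\alpha^{\kappa\rho}\text{ resources.}\tag{6}$$

**The Request Sequence.** Choose a uniformly random polynomial $f$, with coefficients $b_0,\dots,b_{\Delta-1}$. Round $r$ is a tournament of $\log M$ levels on the machines of $(r,b_r)$. At each level, pair the surviving machines and issue the $D$ requests of every pair. Then eliminate one machine of each pair by a fresh fair coin.

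Every such sequence is feasible. Open $f$ and all free facilities. Serve the requests of each pair using $f$ and the eliminated machine, with a fixed labeling from Lemma 14 and a fixed index for each label. As the shift varies, each facility of that machine is used once. The number of requests is $\Delta(M-1)D$, which is less than the number of facilities.

Fix an algorithm of expected cost at most $\alpha Q$, and let $W$ denote its current set of open paid facilities.

▶ **Lemma 15.** *For some $r$, with probability at least $1/4$, the set $W$ is $(r,b_r)$-poor at the end of round $r$.*

**Proof.** Call a polynomial *popular* if at least $Q/4$ of its points lie in $W$. If $|W|\le KQ$, fewer than $8K$ polynomials are popular. Indeed, two polynomials share fewer than $\Delta$ points, so $8K$ popular ones would give
$$|W|\ge2KQ-\tbinom{8K}2\Delta>KQ.$$
Call round $r$ *lucky* if, at its start, $|W|\le KQ$ and some popular polynomial is $(r,b_r)$-valid. At that time $b_r$ is uniform and independent of $W$. So some round is lucky with probability at most $8K\Delta/Q\le1/4$.

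By Markov's inequality, the final $W$ has more than $KQ$ points with probability at most $1/4$. With probability at least $1/2$, neither event occurs. In that case, every round that does not end poor adds at least $Q/4$ points to $W$. There are at most $4K=\Delta/2$ such rounds. Averaging over $r$ proves the lemma. ◀

▶ **Lemma 16.** *The expected maximum congestion is at least $\rho\log M/32$.*

**Proof.** Consider the round given by Lemma 15. If it ends poor, then $W$ is poor throughout it. By Lemma 14, each request then adds at least $\rho/(4D)$ to the load of one of its two machines. So each level raises the average load of its participants by at least $\rho/8$ on this event, and by at least $\rho/32$ in expectation.

The elimination coins are independent of the loads at the end of their level. Elimination therefore preserves the expected average load. The last survivor has expected load at least $\rho\log M/32$, and load is an average of congestions. ◀

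**Proof of Theorem 2.** Round $\alpha$ up to an integer, and let $M$ be the largest power of two with $M\le m^{1/4}$.

First run the tournament on $M$ single facilities of cost 0 and capacity 1, with one resource for each pair. The argument of Lemma 16 gives the classical bound $\beta\ge\frac12\log M$.

Next, put $n'=m$ if $n\le m^{O(1)}$, and $n'=n$ in the other case. Let $\rho=\lfloor\log n'/(2\kappa\log\alpha)\rfloor$. If $\rho<2$, the classical bound suffices. Otherwise $2\le\rho\le\log n\le\alpha$ and $\alpha^{\kappa\rho}\le\sqrt{n'}$. We also have $\alpha^{\kappa\log\rho}\le\sqrt m$. This follows from $\log\rho\le\rho$ in the first case, and from the choice $\varepsilon=1/(4\kappa)$ in the second.

By (6), the instance can be padded to $m$ facilities and $n$ resources. Lemma 16 completes the proof. ◀

## 6 A Lower Bound on Deterministic Cost

Let $\beta\le(\log n)^\kappa$ for a constant $\kappa\ge1$. We may assume that $\alpha\le\log^3n$. Let $N=2^\ell$ be the largest power of two with $N^6\le m$. Let $K$ be the least power of two with $K\ge(\log n)^{\kappa+6}$. Set
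$$a=\Big\lfloor\frac{\ell}{8\log K}\Big\rfloor,\quad b=\Big\lfloor\frac{\log n}{8\log K}\Big\rfloor,\quad t=ab\ell,\quad k=2\ell N^2,\quad \mathbf C=\frac{\ell N^2(\ln t+4)}t.$$
For large $m$ in the stated range, we have $1\le a\le b$, $K\le N$ and $b+a^2\le\sqrt N$.

**The Set System.** Take a complete binary tree of depth $\ell$ and the grid $\mathbb F_N^2$. For each leaf and each cell, create $k$ identical facilities of cost 1 and capacity $t$.

For $z\in\mathbb F_N$, let $H_z(i)$ be the first $\log K$ coordinates of $zi$ in a fixed basis over $\mathbb F_2$. Distinct inputs collide for a $1/K$ fraction of the values $z$.

A resource is a tuple $(v,z,A',B')$, where $v$ is a tree node and $A',B'\subseteq\{0,1\}^{\log K}$ have sizes at most $a$ and $b$. A facility with cell $(i,i')$ provides it if its leaf is below $v$, $H_z(i)\in A'$ and $H_z(i')\in B'$. There are $N^3k\le m$ facilities and at most $2N^2(K+1)^{a+b}\le n$ resources.

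For a node $v$ and a *rectangle* $A\times B$ with $|A|=a$ and $|B|=b$, define the request
$$R(v,A,B)=\{(v,z,H_z(A),H_z(B)):z\in\mathbb F_N\}.$$
A facility below $v$ with its cell in the rectangle provides the whole request. Every other facility provides at most a $b/K$ fraction of it.

▶ **Lemma 17.** *Any sequence of at most $k$ such requests whose nodes lie on one root-to-leaf path is feasible.*

**Proof.** Use the leaf of that path. Select each cell independently with probability $\ln t/(ab)$. Each rectangle is missed with probability at most $1/t$. Add one cell for each missed request. Some outcome meets all the rectangles with at most $(\ell N^2\ln t+k)/t$ cells. At most $k/t$ further copies suffice to respect the capacities, for a total of at most $\mathbf C$. ◀

▶ **Lemma 18.** *Every set of at least $N^2/2$ cells contains a rectangle.*

**Proof.** Choose $a$ rows independently and uniformly. By convexity, the expected number of columns that belong to the set in all these rows is at least $N2^{-a}\ge\sqrt N$. Outcomes with a repeated row contribute at most $a^2$. So some $a$ distinct rows have at least $b$ common columns. ◀

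**Proof of Theorem 4.** The adversary starts at the root and stops on reaching a leaf or after $k$ requests. Let $v$ be its current node.

- If at most $N^2/2$ facilities below $v$ are open, it issues $R(v,A,B)$ for a rectangle avoiding their cells. One exists by Lemma 18.
- Otherwise, it moves to the child with fewer open facilities below it.

The sequence is feasible by Lemma 17. At each node, at most $N^2$ requests cause the algorithm to open a facility below that node. Every other request needs at least $K/b\ge(\log n)^{\kappa+5}$ uses.

If $k$ requests were issued, there would be at least $\ell N^2(\log n)^{\kappa+5}$ uses. But the number of uses is at most $\alpha\mathbf C\cdot\beta t\le\ell N^2(\log n)^{\kappa+4}$. So the adversary reaches a leaf.

Each of the $\ell$ subtrees that it abandons contains at least $N^2/4$ open facilities, and these subtrees are disjoint. Hence
$$\alpha\ge\frac{\ell N^2}{4\mathbf C}=\frac t{4(\ln t+4)}=\Omega\Big(\frac{\log^2m\log n}{(\log\log n)^3}\Big).\qquad◀$$

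## 7 Conclusion and Future Work

Nesting a covering problem inside each online step creates a trade-off between cost and congestion that is absent for single-resource requests. Corollary 3 determines it up to constants in the stated range.

Several questions remain. We do not know whether the factor $h$ is necessary with hard capacities and unequal costs. We also do not know whether a deterministic polynomial-time algorithm can be polylogarithmic in both objectives. Finally, our lower bound on congestion leaves open the case in which $m$ is superpolynomial in $n$.

## References

1. N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2), 2009.
2. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.
3. Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.
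4. Y. Azar and D. Panigrahi. Online load balancing on unrelated machines with startup costs. arXiv:1203.4619, 2012.
5. S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11(1), 1994.
6. O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *PODS*, 2020.
7. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 36(4), 2006.
8. K. Bhawalkar, S. Gollapudi, and D. Panigrahi. Online set cover with set requests. In *APPROX/RANDOM*, pages 64–79, 2014.
9. N. Buchbinder, S. Chen, A. Gupta, V. Nagarajan, and J. Naor. Online packing and covering framework with convex objectives. arXiv:1412.8347, 2014.
10. N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. In *SODA*, 2014.
11. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3), 1979.
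12. I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.
13. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. Numbering follows arXiv:1305.1979.
14. G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.
15. S. Korman. On the use of randomization in the online set cover problem. M.S. thesis, Weizmann Institute of Science, 2004.
16. T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3, 1954.
17. R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.
18. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
19. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.
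20. R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *J. ACM*, 57(2), 2010.
21. M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

## A The Cover-SetReq problem with soft capacities

With soft capacities, using facility $j$ a total of $u_j$ times costs $c_j\lceil u_j/t_j\rceil$, and cost is the only objective. As before, the algorithm is given a bound $\mathbf C$ on the offline cost and is compared with it.

▶ **Theorem 19.** *With soft capacities and arbitrary costs, a deterministic algorithm of unrestricted running time has ratio $O(\log^2m\log n)$. For $m,n$ as in Theorem 4, every deterministic algorithm has ratio $\Omega(\log^2m\log n/(\log\log n)^3)$.*

**Proof.** For the lower bound, interpret purchased copies as the identical facilities of Section 6, and apply that proof with $\beta=1$.

For the upper bound, discard the facilities that cost more than $\mathbf C$. Cover whatever the zero-cost facilities provide for free, and ignore requests that become empty. The remaining costs are positive, so the game is finite.

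Run (1) with the fixed prices $p_j=q_j=c_j/t_j$. Lemma 5 gives $Y+c\cdot x\le(2+\ln m)\mathbf C$. Give each facility one clock, topped up to $Lx_j$, and make no renewals.

Fix a deterministic adaptive adversary. The union bound behind (4) shows that, with probability at least $6/7$, every range $J$ with no open facility has rank at least $224\ln n\cdot x(J)$ after every top-up. Since $y\le x$, Lemma 8 and [11] then give a cover of each request by open facilities at price at most $32(1+\ln n)\,q\cdot y$.

For each clock, the number of rings minus the exposure is a martingale. So the first copies have expected cost at most $L(2+\ln m)\mathbf C$, and cost at most twice that with probability at least $1/2$. Later copies are paid for by the prices. With positive probability, the total is $O(\log^2m\log n)\mathbf C$. Determinacy finishes the proof, as in Theorem 1. ◀

## B Polynomial-time algorithms

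The following argument adapts Korman's approach [15] to congestion.

▶ **Proposition 20.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has congestion $o(\log m\log n)$ for $m=n$, even if all costs are zero.*

**Proof.** For projection games whose size and alphabet size are at most $N$, it is NP-hard to distinguish value 1 from value at most $1/\log^3N$ [13, Corollary 1.4]. Given such a game, build one round of Section 5 with no paid facilities, $\rho=\lceil\log N\rceil$ and $M=2^\rho$.

In the tests, let $B$ range over a family with the following property: for any two disjoint sets of at most $\rho$ right labels, some member contains the first and avoids the second. Such a family can be constructed in time $2^{O(\rho)}N^{O(1)}$ [21]. The instance has size $N^{O(1)}$, and we pad it so that $m=n$. If some test is passed by no label, the value is not 1, and we are done.

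If the game has value 1, every request sequence is feasible. Suppose instead that it has value at most $1/\log^3N\le1/(2\rho^2)$. Lists that pass all tests contain a satisfying pair on every short edge, since otherwise some $B$ would contain $\Lambda(w)$ and avoid $\pi_e(\Lambda(v))$. The proofs of Lemmas 14 and 16 then give expected congestion at least $\rho\log M/8=\Omega(\log^2n)$.

Simulate the algorithm, replacing any late or invalid response by the set of all facilities. Congestion is polynomially bounded, so polynomially many runs estimate its expectation well enough to distinguish the two cases. ◀
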